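# A sharp speed limit for quantum control through boundary conditions on graph-like manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the energy $\mathcal E$ of a particle on a Thick Quantum Graph can be changed through the phases of its quasi-$\delta$ boundary conditions. The control is continuous and its derivative is bounded by $r\le1$. For wires with smooth boundary, glued by arbitrary diffeomorphisms, we prove that $\mathcal E^\beta$ changes by at most $Cr(1+T)$ in time $T$, where $\beta=1/2$ in dimension one and $\beta=1/3$ in higher dimensions. Explicit examples show that the exponent is optimal in every dimension. In each dimension $n\ge3$ there is a graph with two wires on which a suitable control and initial state make the energy grow like $t^3$, whereas on a Quantum Graph it never grows faster than $t^2$.

## 1. Introduction

Controllability theorems for infinite-dimensional quantum systems seldom say how long the control must act. When the controls are unbounded, the minimal time may be positive [BCT14] or zero [BP24]. When they are bounded, a natural question is how the time grows with the energy of the target.

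We address this question for the scheme of Balmaseda, Lonigro and Pérez-Pardo [BLP21]. Their Thick Quantum Graphs consist of Riemannian manifolds, the wires, whose boundaries are identified by diffeomorphisms. The control $u(t)$ sets the relative phases at the junctions, and $u'(t)$ plays the role of a voltage. Under spectral non-degeneracy assumptions, their main theorems assert approximate controllability with $|u'|<r$ in some unspecified time.

The usual energy estimates give no lower bound on that time. After a gauge transformation, $u'$ multiplies a potential that jumps across the junctions and does not preserve the form domain. The bounds of [BLP23, Lemma 3.8] then involve the total variation of $u'$, which the constraint leaves free; see also [BCC20]. The closest result known to us is due to Boussaïd and Duca [BD25]. They show that finite energy is preserved on an interval or a circle when the control potential is discontinuous. We know of no corresponding estimate in higher dimensions.

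We prove that reaching energy $\mathcal E$ from a given state takes a time of order at least $\mathcal E^{1/2}/r$ on a Quantum Graph, and at least $\mathcal E^{1/3}/r$ on a Thick Quantum Graph with smooth boundary. Neither exponent can be improved, so thickness can make the control faster by a power of the energy.

The mechanism is the following. A whispering gallery mode of frequency $k$ running along a junction has boundary values of size $k^{1/3}$. The control couples it to a transversal mode with strength $k^{-2/3}$, compared with $k^{-1}$ in dimension one. To repeat such transitions indefinitely one must also increase the momentum along the junction. We do so by gluing with a hyperbolic automorphism of the torus.

The lower bound rests on a sharp estimate for the boundary values of quasimodes at a junction. For Dirichlet and Neumann conditions such estimates are due to Hassell and Tao [HT02], Tataru [Tat98], and Barnett, Hassell and Tacy [BHT18]. Normal derivatives on a hypersurface of a smooth manifold are treated in [CHT15]. The first two steps of our proof follow [HT02, BHT18]. The new difficulty is that the wires induce different, non-commuting Laplacians on the junction, while the boundary conditions control only the sum of the normal derivatives.

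Section 2 contains the setting, the examples and the main theorems. The junction estimate is proved in Section 3 and the speed limit in Section 4. The examples are analysed in Section 5. Section 6 gives the consequence for approximate controllability and states what remains open.

## 2. Mathematical Preliminaries and Main Results

Inner products are antilinear in the first argument and Laplacians have the positive sign. We write $\langle x\rangle=(1+x^2)^{1/2}$. The constants implicit in $\lesssim$ and $\asymp$ depend only on the control system.

**Definition 2.1.** A *smooth Thick Quantum Graph* of dimension $n$ is a finite disjoint union $\Omega$ of compact connected Riemannian $n$-manifolds $\Omega_e$ with smooth boundary, with the following data. Each boundary component is either external or a piece $\Gamma_{v,e}$ assigned to a vertex $v$. The set $E_v$ indexes the pieces at $v$, loops being counted twice. For each $v$ there are a closed manifold $Y_v$ with a smooth volume element and diffeomorphisms $g_{v,e}:Y_v\to\Gamma_{v,e}$, $e\in E_v$.

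This is the construction of [BLP21, Section 4] without corners. We also allow a wire to have a single junction piece. For $n=1$, each $Y_v$ is a point and $\Omega$ is a Quantum Graph.

Let $T_{v,e}\psi=|J_{v,e}|^{1/2}\,\psi\circ g_{v,e}$, where $J_{v,e}$ is the Jacobian. This is a unitary map from $L^2(\Gamma_{v,e})$ to $L^2(Y_v)$. Fix real numbers $\bar\chi_{v,e}$ and $\alpha_v$; in [BLP21], $\alpha_v=|E_v|\tan(\delta_v/2)$. For $u\in\mathbb R$, let $\Delta_u$ be the Laplacian with Dirichlet conditions on the external boundary and the *quasi-$\delta$ conditions*
$$
e^{-iu\bar\chi_{v,e}}T_{v,e}\Psi=:\psi_v\ \text{ is independent of }e\in E_v,\qquad
\sum_{e\in E_v}e^{-iu\bar\chi_{v,e}}T_{v,e}\partial_\nu\Psi=-\alpha_v\psi_v .
$$
It is the self-adjoint operator associated with the form $Q_u(\Psi)=\|\nabla\Psi\|^2+\sum_v\alpha_v\|\psi_v\|^2$. By the trace inequality we can fix $m>0$ such that, for all $u$,
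$$\mathcal E_u(\Psi):=Q_u(\Psi)+m\|\Psi\|^2\ge\tfrac12\|\nabla\Psi\|^2+\|\Psi\|^2 .$$

Put $K=\Delta_0$ and $\mathcal D=\operatorname{dom}K$. The graph norm on $\mathcal D$ is equivalent to the norm of $H^2(\Omega)$. This is the usual elliptic regularity, with difference quotients along $Y_v$ taken in all adjacent wires at once.

**Definition 2.2.** Let $0<r\le1$. A *control of rate $r$* is a continuous, piecewise $C^2$ real function $u$ with $|u'|\le r$.

Any other fixed bound on $u'$ reduces to this case by rescaling $\bar\chi$. The *quasi-$\delta$ boundary control system* is $i\partial_t\Psi=\Delta_{u(t)}\Psi$.

Choose a real $\Theta\in C^\infty(\Omega)$ equal to $\bar\chi_{v,e}$ on a collar of each $\Gamma_{v,e}$. As in [BLP21], the function $\Phi=e^{-iu\Theta}\Psi$ solves the *induction control system*
$$
i\partial_t\Phi=\big(K(u)+u'\Theta\big)\Phi,\qquad K(u)=e^{-iu\Theta}\Delta_ue^{iu\Theta}. \tag{2.1}
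$$
The magnetic Laplacian $K(u)$ has domain $\mathcal D$ for all $u$. By Kato's theorem for self-adjoint $C^1$ families with constant domain [Kat53], (2.1) has a unitary propagator. Solutions starting in $\mathcal D$ are continuous in $\mathcal D$ and piecewise $C^1$ in $L^2$. We write $\mathcal E(t)=\mathcal E_{u(t)}(\Psi(t))$.

Each of the following examples consists of two copies of one wire $M$. We take $\alpha_v=0$, with $\bar\chi_{v,e}=2$ on the first copy and $\bar\chi_{v,e}=0$ on the second.

**Example 1** ($n=1$). Two copies of $M=[0,\pi]$ are joined at $0$ and at $\pi$.

**Example 2** ($n=2$). Two copies of the flat unit disc are joined along their rims.

**Example 3** ($n\ge3$). Let $Y$ be the standard flat two-torus. Use orthonormal coordinates in which the automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ reads $G=\operatorname{diag}(\mu,\mu^{-1})$, where $\mu=(3+\sqrt5)/2$. Choose a smooth $\rho>0$ on $[0,1]$ with
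$$\rho(x)=1+x\ \text{ on }[0,\tfrac14],\qquad \rho(x)=\mu^2(2-x)\ \text{ on }[\tfrac34,1].$$
Let $M=[0,1]\times Y$ with the metric $dx^2+\rho^{-1}dy_1^2+\rho\,dy_2^2$. Attach both copies as loops at a single vertex through the maps $y\mapsto(0,y)$ and $y\mapsto(1,Gy)$, which are isometries. For $n>3$, take the product with a flat torus.

From now on
$$\beta=\tfrac12\ \text{ if }n=1,\qquad \beta=\tfrac13\ \text{ if }n\ge2 .$$

**Theorem 2.3.** *For every quasi-$\delta$ boundary control system on a smooth Thick Quantum Graph there is a constant $C$ with the following property. Let $u$ be a control of rate $r\in(0,1]$, and let $\Psi$ be a normalised solution with finite energy at some time. Then, for all $s$ and $t$,*
$$|\mathcal E(t)^\beta-\mathcal E(s)^\beta|\le Cr\,(1+|t-s|).$$

**Theorem 2.4.** *In no dimension does Theorem 2.3 hold with a larger exponent. More precisely:*

*(i) In Examples 1 and 3 there is $c>0$ with the following property. For all $r,\varepsilon\in(0,1]$ there are a normalised $\Psi(0)\in\mathcal D$ and a control of rate $r$, with $u(0)=0$ and $|u|\le\varepsilon$, such that*
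$$\big\|\mathbf 1_{[c(rt)^{1/\beta},\infty)}(\Delta_{u(t)})\,\Psi(t)\big\|\ge1-\varepsilon\qquad\text{for all }t\ge0 .$$

*(ii) In Example 2, for every $r\in(0,1]$ and every sufficiently large integer $k$, there are a control of rate $r$ and a normalised solution with $\mathcal E(0)\le2k^2$ and $\mathcal E(T)\ge8k^2$ at a time $T\lesssim k^{2/3}/r$.*

## 3. Boundary values at a junction

For $\Phi\in\mathcal D$ we write $\varphi_v=T_{v,e}\Phi$ and $\dot\varphi_{v,e}=T_{v,e}\partial_\nu\Phi$. The aim of this section is the following estimate.

**Theorem 3.1.** *Let $\lambda\in\mathbb R$ and $k=(1+|\lambda|)^{1/2}$. For all $\Phi\in\mathcal D$,*
$$k^{2\beta}\|\varphi_v\|+\|\dot\varphi_{v,e}\|\lesssim k\|\Phi\|+\|(K-\lambda)\Phi\| .$$

### 3.1. Sums of non-commuting square roots

We shall need to bound each term of a sum of positive operators, applied to a vector, by the sum. This is false in general. The next lemma shows that it holds when the double commutators are bounded, however large the first commutators are.

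**Lemma 3.2.** *Let $X_1,\dots,X_N$ be bounded self-adjoint operators and put $Z_{jl}=i[X_j,X_l]$. Suppose that all commutators $[X_p,Z_{jl}]$ and $[Z_{pq},Z_{jl}]$ have norm at most $C_0$. Let $S=\sum_l\langle X_l\rangle^{1/2}$. Then*
$$\|\langle X_j\rangle^{1/2}c\|\le C(N,C_0)\,\|Sc\|\qquad\text{for every vector }c.$$

*Proof.* In this proof the constants depend only on $N$ and $C_0$. We use two preliminary facts.

First, for $0<a<1/2$ there is a positive measure $\nu_a$ such that
$$(1+x^2)^a=1+\int(1-\cos sx)\,d\nu_a(s),\qquad\int(|s|+s^2)\,d\nu_a<\infty. \tag{3.1}$$
To see this, write $(1+x^2)^a-1=c_a\int_0^\infty e^{-\tau}(1-e^{-\tau x^2})\tau^{-1-a}d\tau$ and express the Gaussian as a Fourier integral. It follows from (3.1) that $\|[\langle X_p\rangle^{1/2},Z_{jl}]\|\lesssim1$.

Secondly, $e^{isX_j}X_le^{-isX_j}=X_l+sZ_{jl}+O(s^2)$ in norm. Let $z\in\mathbb R$. Compare the group generated by this operator with that of $X_l+sz$ by Duhamel's formula, and apply both to $e^{isX_j}c$. Since $\|[Z_{jl},e^{isX_p}]\|\le C_0|s|$, we obtain
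$$
\big\|\big(e^{isX_j}e^{itX_l}-e^{istz}e^{itX_l}e^{isX_j}\big)c\big\|
\lesssim|st|\Big(\|(Z_{jl}-z)c\|+(|s|+|t|)\|c\|\Big). \tag{3.2}
$$

Now fix arbitrary real numbers $z_{jl}$, $j<l$, and set
$$R=\|Sc\|+\sum_{j<l}\|(Z_{jl}-z_{jl})c\|,\qquad\sigma=\max\big(1,\max|z_{jl}|^{1/4}\big).$$
Note that $\|c\|\le R$, because $S\ge1$.

*Step 1: $\sigma\|c\|\lesssim R$.* We may assume $\sigma>1$. Choose $j,l$ with $|z_{jl}|=\sigma^4$ and take $s=t=\sqrt\pi\,\sigma^{-2}$, so that $e^{istz_{jl}}=-1$. Then (3.2) gives
$$\|c\|\lesssim\|(e^{isX_j}-1)c\|+\|(e^{isX_l}-1)c\|+\sigma^{-4}R .$$
Since $|e^{i\tau}-1|^2\le4|\tau|^{1/2}$, we have $\|(e^{isX_p}-1)c\|^2\lesssim\sigma^{-1}\langle c,Sc\rangle\le\sigma^{-1}\|c\|R$. The claim follows.

*Step 2: $\|\langle X_j\rangle^{1/2}c\|\lesssim R$.* Let $B_j=(X_j^2+\sigma^4)^{1/8}$. Then $0\le B_j^2-\langle X_j\rangle^{1/2}\le\sigma$, so Step 1 gives $\|\sum_lB_l^2c\|\lesssim R$. Apply (3.1) to $X_j/\sigma^2$ and $X_l/\sigma^2$, and use (3.2) with $z=0$. This yields
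$$\|[B_j,B_l^2]c\|\lesssim\sigma^{3/2-4}\big(\|Z_{jl}c\|+\|c\|\big)\lesssim\sigma^{1/2}R .$$
Also $\|B_jc\|\le\sigma^{-1/2}\|B_j^2c\|$. Hence
$$\operatorname{Re}\langle B_j^2c,B_l^2c\rangle=\|B_lB_jc\|^2+\operatorname{Re}\langle B_jc,[B_j,B_l^2]c\rangle\ge-CR\,\|B_j^2c\| .$$
Summing over $l\ne j$ gives $\|B_j^2c\|^2\lesssim R\|B_j^2c\|$, which proves the claim.

*Step 3: removal of the commutator terms.* We use a continuous form of IMS localisation. Let $Z$ be one of the $Z_{jl}$, and let $\eta$ be a real Gaussian with $\int\eta^2=1$. Apply the square of the inequality of Step 2 to $c_z=\eta(Z-z)c$, with the corresponding parameter equal to $z$, and integrate in $z$.

We have $\int\eta(Z-z)^2dz=1$ and $\int\|(Z-z)c_z\|^2dz\lesssim\|c\|^2$. By Plancherel's theorem, for any bounded $A$,
$$\int\|[A,\eta(Z-z)]c\|^2dz=\int|\hat\eta(\tau)|^2\|[A,e^{i\tau Z}]c\|^2d\tau\lesssim\|[A,Z]\|^2\|c\|^2 .$$
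We use this for $A=\langle X_j\rangle^{1/2}$, for $A=S$, and for the remaining $Z_{pq}-z_{pq}$. The result is the inequality of Step 2 with the term containing $Z$ replaced by $\|c\|\le\|Sc\|$. Repeating the argument for each pair completes the proof. ∎

### 3.2. Proof of Theorem 3.1

Normalise so that $\|\Phi\|\le1$ and $\|(K-\lambda)\Phi\|\le k$. Then $\|\Phi\|_{H^1}\lesssim k$ and $\|\Phi\|_{H^2}\lesssim k^2$. We must show that $\|\varphi_v\|\lesssim k^{1-2\beta}$ and $\|\dot\varphi_{v,e}\|\lesssim k$.

For bounded $\lambda$ this is the trace theorem. For $\lambda\le-2m$, pairing $(K-\lambda)\Phi$ with $\Phi$ gives $\|\Phi\|_{H^1}+k\|\Phi\|\lesssim1$. Hence $\|\Phi\|_{H^2}\lesssim k$, and the trace theorem again suffices. We may therefore assume that $\lambda$ is large, and we redefine $k=\sqrt\lambda$.

Fix $v$ and write $Y=Y_v$, $\varphi=\varphi_v$. Identify a collar of $\Gamma_{v,e}$ with $[0,\ell]\times Y$, using $g_{v,e}$ and the distance $x$ to the boundary. Multiply $\Phi$ by the square root of the volume density in these coordinates. We obtain functions $y_e(x)$ with values in $L^2(Y)$ such that
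$$
-y_e''+(L_e(x)-k^2)y_e=f_e,\qquad y_e(0)=\varphi,\qquad\Big\|\sum_ey_e'(0)\Big\|\lesssim\|\varphi\|. \tag{3.3}
$$
Here $\|f_e\|_{L^2}\lesssim k$ and $\|y_e'(0)+\dot\varphi_{v,e}\|\lesssim\|\varphi\|$. The operator $L_e(x)\ge0$ is the Laplacian of the slice at distance $x$, conjugated by a smooth function so as to be self-adjoint on $L^2(Y)$.

*Step 1: the Rellich quantity.* Let $R_e(x)=\|y_e'\|^2-\langle y_e,(L_e(x)-k^2)y_e\rangle$. Then
$$R_e'=-2\operatorname{Re}\langle y_e',f_e\rangle-\langle y_e,L_e'(x)y_e\rangle .$$
Thus $\int_0^\ell(|R_e|+|R_e'|)\lesssim k^2$, and so $\sup|R_e|\lesssim k^2$. If $n=1$, then $L_e=0$ and the theorem is proved. From now on $n\ge2$.

*Step 2: the Dirichlet trace.* Put $h=\sum_e\|y_e\|^2$ and $p=\sum_e\|y_e'\|^2$. By (3.3),
$$h''=4p-2\sum_eR_e-2\operatorname{Re}\sum_e\langle y_e,f_e\rangle,\qquad|h'(0)|\lesssim h(0).$$
Let $\delta=k^{-2/3}$. Multiplying by $(1-x/2\delta)_+^2$ and integrating by parts twice gives
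$$\delta^{-1}h(0)+\int_0^\delta p\ \lesssim\ h(0)+\delta^{-2}+k^2\delta+k .$$
For large $k$ it follows that
$$\|\varphi\|\lesssim k^{1/3},\qquad\int_0^\delta p\lesssim\delta^{-2}. \tag{3.4}$$
It remains to prove that $\|y_e'(0)\|\lesssim k$.

*Step 3: freezing the coefficients.* Put
$$z_e(s)=\delta^{1/2}y_e(\delta s),\qquad X_e=\delta^2(L_e(0)-k^2),\qquad c=z_e(0)=k^{-1/3}\varphi .$$
The norm of $(L_e(x)-L_e(0))y_e$ in $L^2((0,\delta)\times Y)$ is $O(\delta k^2)=O(\delta^{-2})$. Together with (3.4), this shows that $z_e$, $z_e'$ and $-z_e''+X_ez_e$ are $O(1)$ in $L^2((0,1)\times Y)$.

A scalar solution of $-z''+Xz=g$ on $(0,1)$ satisfies, uniformly in $X\in\mathbb R$,
$$|z'(0)+\langle X\rangle^{1/2}z(0)|\lesssim\|z\|_{H^1}+\|g\|_{L^2}.$$
For $|X|\le1$ this is the Sobolev inequality. For $X=\sigma^2>1$, integrate the equation $(z'+\sigma z)'=\sigma(z'+\sigma z)-g$ backwards from $s$ to $0$, and average over $s\in[\frac12,1]$. For $X=-\sigma^2<-1$, variation of constants gives $z'(s)=z'(0)\cos\sigma s-\sigma z(0)\sin\sigma s+O(\|g\|)$, which bounds $|z'(0)|$ and $\sigma|z(0)|$ separately.

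Apply this inequality in an eigenbasis of $X_e$, and note that $z_e'(0)=k^{-1}y_e'(0)$. Using the last condition in (3.3) for the sum, we find
$$\big\|k^{-1}y_e'(0)+\langle X_e\rangle^{1/2}c\big\|\lesssim1,\qquad\Big\|\sum_e\langle X_e\rangle^{1/2}c\Big\|\lesssim1. \tag{3.5}$$

*Step 4: high tangential frequencies.* We use the following standard facts [Zwo12, Chapter 14]. For $F\in C_c^\infty(\mathbb R)$, the operator $F(k^{-2}L_e(0))$ is a semiclassical pseudodifferential operator of order $-\infty$ with parameter $1/k$. Operators of this class are uniformly bounded on $L^2(Y)$. Their commutator with any semiclassical pseudodifferential operator is $1/k$ times an operator of the same class.

Fix $e$ and let $L=L_e(0)$. By ellipticity there is $b\ge1$, independent of $e$, such that $L_{e'}(x)-k^2\gtrsim L$ as forms on the spectral subspace $\{L\ge bk^2\}$, for all $e'$ and $x$. Let $P=\vartheta(k^{-2}L)$, where $\vartheta$ is smooth, vanishes below $b$ and equals $1$ above $2b$. Then $\|[L_{e'}(x),P]\|\lesssim k$.

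Let $\kappa(x)$ be a cutoff equal to $1$ near $0$ and vanishing near $\ell$. The functions $w_{e'}=\kappa Py_{e'}$ satisfy the differential equation in (3.3) with right-hand sides $O(k)$. Put
$$J^2=\sum_{e'}\int_0^\ell\big(\|w_{e'}'\|^2+\|L^{1/2}w_{e'}\|^2\big).$$
Then $k\|w_{e'}\|_{L^2}\le J$ and $k^{1/2}\|P\varphi\|\le\|L^{1/4}P\varphi\|\le J$. Pairing the equations with $w_{e'}$ and summing gives
$$J^2\lesssim k\sum_{e'}\|w_{e'}\|_{L^2}+\|P\varphi\|\,\|\varphi\|\lesssim J .$$
Thus $J\lesssim1$. Since $\|\varphi\|_{H^{3/2}}\lesssim\|\Phi\|_{H^2}\lesssim k^2$, we conclude that
$$\|L^{1/2}P\varphi\|^2\le\|L^{1/4}P\varphi\|\,\|L^{3/4}P\varphi\|\lesssim k^2. \tag{3.6}$$

*Step 5: conclusion.* Choose a real $F\in C_c^\infty$ with $F(s)=s-1$ on $[0,2b]$, and put $\tilde X_e=k^{2/3}F(k^{-2}L_e(0))$. The difference $\langle X_e\rangle^{1/2}-\langle\tilde X_e\rangle^{1/2}$ is a function of $L_e(0)$. It vanishes on $[0,2bk^2]$ and is bounded in modulus by $Ck^{-2/3}L_e(0)^{1/2}$. By (3.6), the estimates (3.5) therefore hold with $\tilde X_e$ in place of $X_e$.

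Each commutator $Z=i[\tilde X_e,\tilde X_{e'}]$ is $k^{1/3}$ times an operator of order $-\infty$. Consequently the commutators $[\tilde X,Z]$ are $O(k^{2/3+1/3-1})=O(1)$, and the commutators $[Z,Z']$ are $O(k^{-1/3})$. Lemma 3.2 gives $\|\langle\tilde X_e\rangle^{1/2}c\|\lesssim1$. By (3.5), $\|y_e'(0)\|\lesssim k$. ∎

## 4. Dynamics on Thick Quantum Graphs

We first show that the energy changes at a rate equal to the voltage times the current through the junctions.

**Lemma 4.1.** *A solution of (2.1) with values in $\mathcal D$ satisfies*
$$\mathcal E'(t)=2u'(t)\operatorname{Im}\sum_{v,e}\bar\chi_{v,e}\langle\varphi_v,\dot\varphi_{v,e}\rangle .$$

*Proof.* Put $\nabla_u=\nabla+iu\nabla\Theta$. Differentiating $\langle\Phi,K(u)\Phi\rangle$ gives
$$\mathcal E'=2u'\operatorname{Im}\langle\Phi\nabla\Theta,\nabla_u\Phi\rangle-2u'\operatorname{Im}\langle\Theta\Phi,K(u)\Phi\rangle .$$
By Green's formula,
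$$\langle\Theta\Phi,K(u)\Phi\rangle=\langle\Theta\nabla_u\Phi,\nabla_u\Phi\rangle+\langle\Phi\nabla\Theta,\nabla_u\Phi\rangle-\sum_{v,e}\bar\chi_{v,e}\langle\varphi_v,\dot\varphi_{v,e}\rangle .$$
The first term on the right is real, and the result follows. ∎

We pass from Theorem 3.1 to the evolution by a Fourier transform in time, a standard device; see for instance [BZ04].

*Proof of Theorem 2.3.* Suppose first that $\Phi$ takes values in $\mathcal D$. Let $I$ be a compact interval of length at most one, and let $\mathcal E^*$ and $\mathcal E_*$ be the maximum and minimum of $\mathcal E$ on $I$. Outside $I$, replace $u$ by its constant continuations and continue the solution accordingly. Then $\mathcal E(t)\le\mathcal E^*$ on all of $\mathbb R$.

Let $\zeta(t)$ be a translate of a fixed compactly supported cutoff, with $\zeta=1$ on $I$. Define $\hat\Phi(\lambda)=(2\pi)^{-1/2}\int e^{i\lambda t}\zeta\Phi\,dt$ and $k=(1+|\lambda|)^{1/2}$.

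Fix $t_0\in I$, and let $\mathcal H^+$ be the form domain of $K(u(t_0))+m$, with dual $\mathcal H^-$. Since $|u-u(t_0)|\le1$, the form norms at different times are uniformly equivalent. Hence $\|\Phi\|_+^2+\|\partial_t\Phi\|_-^2\lesssim\mathcal E^*$, and
$$\int k^2\|\hat\Phi\|^2d\lambda\lesssim1+\|\zeta\Phi\|_{L^2\mathcal H^+}\|\partial_t(\zeta\Phi)\|_{L^2\mathcal H^-}\lesssim\mathcal E^*,\qquad\int\|\hat\Phi\|^2d\lambda\lesssim1. \tag{4.1}$$

On the collars where $\Theta$ is constant we have $(\Delta-\lambda)\hat\Phi=\hat f$. Here $\hat f$ is the Fourier transform of $-(i\zeta'+\zeta u'\Theta)\Phi$, so $\int\|\hat f\|^2d\lambda\lesssim1$. Let $\kappa$ be a cutoff supported in these collars and equal to $1$ near the junctions. Then $\kappa\hat\Phi\in\mathcal D$. The interior Caccioppoli inequality on the support of $\nabla\kappa$ gives
$$\|(K-\lambda)\kappa\hat\Phi\|\lesssim k\|\hat\Phi\|+\|\hat f\| .$$

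Apply Theorem 3.1 to $\kappa\hat\Phi$ and integrate in $\lambda$. By (4.1) and Hölder's inequality,
$$\int_I\|\dot\varphi_{v,e}\|^2dt\lesssim\mathcal E^*,\qquad\int_I\|\varphi_v\|^2dt\lesssim1+\int k^{2-4\beta}\|\hat\Phi\|^2d\lambda\lesssim(\mathcal E^*)^{1-2\beta}.$$
Lemma 4.1 now gives $\mathcal E^*-\mathcal E_*\lesssim r(\mathcal E^*)^{1-\beta}$. Therefore
$$(\mathcal E^*)^\beta-\mathcal E_*^\beta\le\frac{\mathcal E^*-\mathcal E_*}{(\mathcal E^*)^{1-\beta}}\lesssim r .$$
Summing over consecutive intervals proves the theorem for data in $\mathcal D$.

If $\Phi(s)$ only has finite energy, approximate it in the form norm by normalised elements of $\mathcal D$. Unitarity and lower semicontinuity of the form give $\mathcal E(t)^\beta\le\mathcal E(s)^\beta+Cr(1+|t-s|)$. Exchanging $s$ and $t$ completes the proof. ∎

## 5. Thick Quantum Graphs that attain the limit

In the three examples we take $\Theta$ constant on each wire, so that $K(u)=K$. Subtracting $1$ from $\Theta$ changes solutions only by a scalar phase. We may thus assume that $\Theta=\pm1$ on the two copies of $M$.

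Functions that are even or odd under exchange of the copies form two sectors, each identified with $L^2(M)$. In this decomposition $K=K_+\oplus K_-$, and $\Theta$ maps each sector identically onto the other. The operator $K_-$ is the Dirichlet Laplacian on $M$. In Examples 1 and 2, $K_+$ is the Neumann Laplacian.

### 5.1. One resonant transition

We need a version of the rotating wave approximation (cf. [Cha12]) whose error is controlled at high energy. Write $[f]_\lambda=\|(K-\lambda+i)^{-1}f\|$.

**Lemma 5.1.** *Let $w,d\in\mathcal D$ be unit vectors, let $W\ne D$ be real, and suppose that $\gamma=\langle d,\Theta w\rangle$ is real and nonzero. Assume that $\|(K-W)w\|$, $\|(K-D)d\|$ and the four numbers*
$$[\Theta w-\gamma d]_D,\qquad[\Theta w]_{2W-D},\qquad[\Theta d-\gamma w]_W,\qquad[\Theta d]_{2D-W} \tag{5.1}$$
*are at most $\eta$. If $u'(t)=r\cos((D-W)t)$ and $\Phi(0)=w$, then for $t\ge0$*
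$$\Big\|\Phi(t)-\cos\big(\tfrac{r\gamma t}2\big)e^{-iWt}w+i\sin\big(\tfrac{r\gamma t}2\big)e^{-iDt}d\Big\|\lesssim\eta(1+t).$$

Thus $w$ is carried to $d$, up to a phase and this error, in time $\pi/(r|\gamma|)$. The hypotheses are symmetric in $(w,W)$ and $(d,D)$.

*Proof.* Put $p=\cos(r\gamma t/2)$, $q=-i\sin(r\gamma t/2)$ and $\mathcal P=K+u'\Theta-i\partial_t$. Up to an error $O(\eta)$, the function $\mathcal P(pe^{-iWt}w+qe^{-iDt}d)$ equals
$$\frac r2\Big(pe^{-iDt}(\Theta w-\gamma d)+pe^{-i(2W-D)t}\Theta w+qe^{-iWt}(\Theta d-\gamma w)+qe^{-i(2D-W)t}\Theta d\Big).$$
Each term has the form $a(t)e^{-i\lambda t}f$ with $|a|,|a'|\le1$ and $[f]_\lambda\le\eta$. For $g=(K-\lambda+i)^{-1}f$ we have $\|g\|\le\eta$ and
$$\mathcal P(ae^{-i\lambda t}g)=ae^{-i\lambda t}f+O(\eta).$$
Subtracting these four correctors changes the approximate solution by $O(\eta)$ and leaves a residual $O(\eta)$. Duhamel's formula gives the result. ∎

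### 5.2. Dimensions one and two

In Example 1, let $k$ be a large integer and put $l=5k+1$. Let $w$ be the normalised mode of order $k$ in either sector, and $d$ the mode of order $l$ in the other. Thus $W=k^2$ and $D=l^2$.

The integral $\int_0^\pi\sin px\cos qx\,dx$ equals $2p/(p^2-q^2)$ if $p+q$ is odd and vanishes otherwise. Hence $|\gamma|\asymp k^{-1}$. The second number in (5.1) is $O(k^{-2})$, because $2W-D\le-k^2$.

For each of the other three, expand the vector in modes $p$, with coefficients $c_p$. The modes with $|p-\sqrt\lambda|\ge k$ contribute $O(k^{-2})$. For the remaining ones, $|c_p|\lesssim k^{-1}$ and $|p^2-\lambda|\ge k|p-\sqrt\lambda|$. When $\lambda=D$ or $\lambda=W$, the resonant coefficient has been subtracted. When $\lambda=2D-W$, the number $\sqrt\lambda=7k+\frac{10}7+o(1)$ stays away from the integers. So Lemma 5.1 applies with
$$|\gamma|\asymp k^{-1},\qquad\eta\lesssim k^{-2}. \tag{5.2}$$

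*Proof of Theorem 2.4(ii).* Restrict to functions with angular dependence $e^{ik\theta}$. Let $W_p$ and $D_p$ be the Neumann and Dirichlet eigenvalues, that is, the squared positive zeros of $J_k'$ and $J_k$. They interlace, and
$$W_1-k^2\asymp k^{4/3},\qquad D_1-W_1\asymp k^{4/3};$$
see [DLMF, §10.21]. Sturm comparison shows that $\sqrt{D_{p+1}}-\sqrt{D_p}\ge\pi$, and that for large $k$ some Dirichlet eigenvalue $D$ lies in $[10k^2,11k^2]$.

Let $d$ be its normalised eigenfunction and $w_p$ the normalised Neumann eigenfunctions, all with real radial parts. Rellich's identity gives $\|\partial_\nu d\|^2_{\partial M}=2D$ and $\|w_p\|^2_{\partial M}=2/(1-k^2/W_p)$; cf. [BHT18, (1.4)]. By Green's formula,
$$|\langle d,w_p\rangle|=\frac{2\sqrt D}{|W_p-D|\sqrt{1-k^2/W_p}}. \tag{5.3}$$
Take $w=w_1$ and $W=W_1$. Then $|\gamma|\asymp k^{-2/3}$.

The first and third numbers in (5.1) are $O(k^{-1})$ by the spectral gaps. So is the second, since $2W-D\le-k^2$. For the fourth, only boundedly many $W_p$ lie within distance $k$ of $2D-W$, and for them (5.3) is $O(k^{-1})$. Hence $\eta\lesssim k^{-1}$.

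At time $T=\pi/(r|\gamma|)$ the solution starting at $w$ is, up to a phase, within $O(k^{-1/3}/r)$ of $d$. For large $k$ this gives $\mathcal E(0)\le2k^2$ and $\mathcal E(T)\ge8k^2$. ∎

### 5.3. Hyperbolic gluing

In Example 3 we separate variables as for the Sol-manifolds of [BDV06]. For $n>3$ we use functions that are constant on the extra torus.

Let $\xi_0$ be a vector of the dual lattice of $Y$ with positive first coordinate $k_0$, and put $\xi_j=G^j\xi_0$ for $j\in\mathbb Z$. Then $\xi_j=(k_j,b/k_j)$, where $k_j=\mu^jk_0$ and $b$ is a constant. On the reference torus, the function $f(x)e^{i\xi_j\cdot y}$ has traces $f(0)e^{i\xi_j\cdot y}$ and $f(1)e^{i\xi_{j+1}\cdot y}$. These modes therefore span a subspace that reduces $K$ and $\Theta$.

Place the coefficient of the $j$th mode on the cell $I_j=(j,j+1)$. Each sector becomes $L^2(\mathbb R)$, and
$$K_+=-\partial_x^2+V,\qquad V(j+x)=k_j^2\rho(x)+\frac{b^2}{k_j^2\rho(x)}\quad(0\le x\le1).$$
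The operator $K_-$ is the same expression with Dirichlet conditions at all integers. The potential is continuous, and for $j\ge0$
$$V(x)=k_j^2(1+|x-j|)+O(k_j^{-2})\qquad\text{when }|x-j|\le\tfrac14 .$$

Let $a>0$ be the normalised ground state of $-\partial_s^2+|s|$, with eigenvalue $e_0$. Then $a_j(x)=k_j^{1/3}a(k_j^{2/3}(x-j))$ is the ground state of
$$A_j=-\partial_x^2+k_j^2(1+|x-j|),\qquad\text{with eigenvalue }W_j=k_j^2+e_0k_j^{4/3}.$$
Let $\kappa_j$ be translates of a fixed real cutoff, equal to $1$ near $j$ and supported in $|x-j|<\frac14$. The whispering gallery states are $w_j=\kappa_ja_j/\|\kappa_ja_j\|$, taken in the even sector. Since $a$ and $a'$ decay rapidly,
$$\|(K_+-W_j)w_j\|\lesssim k_j^{-2},\qquad w_j(j)\asymp k_j^{1/3}. \tag{5.4}$$

We shall pass from $w_j$ to $w_{j+1}$ through an odd state supported on $I_j$.

**Lemma 5.2.** *For all large $j$, with $k=k_j$, the cell $I_j$ has a real normalised Dirichlet eigenfunction $d_j$ whose eigenvalue satisfies $50k^2\le D_j\lesssim k^2$, and such that:*

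*(a) $|d_j'(j)|\asymp|d_j'(j+1)|\asymp k$;*

*(b) $D_j$ is at distance $\gtrsim k$ from the other Dirichlet eigenvalues of $I_j$ and from all those of $I_{j-1}$ and $I_{j+1}$.*

*Proof.* Let $\Lambda\ge100$ be a large constant, and consider $\lambda\in[\Lambda k^2/2,3\Lambda k^2]$. On the three cells, $P=\sqrt{\lambda-V}$ satisfies $|P'/P|\le C/\Lambda$ with $C$ independent of $\Lambda$. For a solution $f$ vanishing at the left end of a cell, use the Prüfer variables $\sqrt Pf=R\sin\theta$ and $f'/\sqrt P=R\cos\theta$, with $\theta=0$ initially. Then
$$\theta'=P+\frac{P'}{2P}\sin2\theta,\qquad\frac{R'}R=-\frac{P'}{2P}\cos2\theta .$$
These equations give (a) for every eigenvalue in this range. They also show that the final angle on $I_l$ is $\vartheta_l(\lambda)+O(1/\Lambda)$, where $\vartheta_l(\lambda)=\int_{I_l}P$. Eigenvalues occur exactly when that angle lies in $\pi\mathbb Z$. By Sturm's oscillation theorem, distinct eigenvalues give distinct multiples of $\pi$.

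Let $\tau_\pm=\vartheta_{j\pm1}-\vartheta_j$. Then $|\tau_\pm'|\le(C/\Lambda)\vartheta_j'$, and
$$\tau_\pm(k^2s)=k\int_0^1\Big(\sqrt{s-\mu^{\pm2}\rho}-\sqrt{s-\rho}\Big)dx+o(1).$$
The integral is a smooth function of $s$ with non-vanishing derivative. For each sign, the proportion of $s\in[\Lambda,2\Lambda]$ with $\operatorname{dist}(\tau_\pm,\pi\mathbb Z)\le\pi/8$ therefore tends to $1/4$. Choose $\lambda_*\in[\Lambda k^2,2\Lambda k^2]$ at which both distances exceed $\pi/8$.

By continuity of the final angle, $I_j$ has an eigenvalue $D_j=\lambda_*+O(k)$ with $|\vartheta_j(D_j)-\vartheta_j(\lambda_*)|\le\pi$. Then
$$\operatorname{dist}\big(\vartheta_{j\pm1}(D_j),\pi\mathbb Z\big)\ge\pi/8-C/\Lambda .$$
Since $0<\vartheta_l'\le1/k$, property (b) follows once $\Lambda$ is fixed large enough. ∎

**Lemma 5.3.** *For large $j$ and $l\in\{j,j+1\}$, the pairs $(w_l,W_l)$ and $(d_j,D_j)$ satisfy the hypotheses of Lemma 5.1 with $|\gamma|\asymp k_j^{-2/3}$ and $\eta\lesssim k_j^{-1}$.*

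*Proof.* We write $k,w,W,d,D$ for $k_j,w_l,W_l,d_j,D_j$. For $y\in\operatorname{dom}K_+$, integration by parts on $I_j$ gives
$$(\lambda-D)\langle d,y\rangle=\big[yd'\big]_j^{j+1}-\langle d,(K_+-\lambda)y\rangle. \tag{5.5}$$
Take $y=w$ and $\lambda=W$. By (5.4) and Lemma 5.2(a), $|\gamma|\asymp k^{1/3}\cdot k/k^2=k^{-2/3}$.

The function $w-\gamma d$ is orthogonal to $d$ and supported in the three cells of Lemma 5.2. So the first number in (5.1) is $O(k^{-1})$. The second is $O(k^{-2})$, because $2W-D\le-k^2$.

For the last two we argue by duality. It suffices to prove $|\langle d,y\rangle|\lesssim k^{-1}$ whenever
$$\|y\|+\|(K_+-\lambda)y\|\lesssim1$$
and either $\lambda=2D-W$, or $\lambda=W$ and $y\perp w$. In the latter case orthogonality may be assumed because $d-\gamma w\perp w$ and (5.4) holds. As $|\lambda-D|\asymp k^2$, formula (5.5) reduces the task to showing $|y(p)|\lesssim1$ for $p\in\{j,j+1\}$.

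Since $V\ge0$, we have $\|y'\|\lesssim k$. Thus $z=\kappa_py$ satisfies $-z''+(V-\lambda)z=g$ with $\|g\|\lesssim k$. One of three cases occurs.

*Case 1: $\lambda-V\asymp k^2$ on the support of $\kappa_p$.* This happens if $\lambda=2D-W$, or if $\lambda=W_{j+1}$ and $p=j$. The derivative of $|z'|^2+(\lambda-V)|z|^2$ is $-2\operatorname{Re}(\bar z'g)-V'|z|^2$, whose $L^1$ norm is $O(k^2)$. Hence $|z(p)|\lesssim1$.

*Case 2: $V-\lambda\asymp k^2$ on that support.* This happens if $\lambda=W_j$ and $p=j+1$. Then $\|z'\|^2+k^2\|z\|^2\lesssim k\|z\|$. So $\|z\|_{H^1}\lesssim1$, and again $|z(p)|\lesssim1$.

*Case 3: $\lambda=W_l$ and $p=l$.* The condition $y\perp w_l$ says exactly that $z\perp a_l$. By scaling and the spectral gap of $-\partial_s^2+|s|$,
$$\|z'\|^2+k^{4/3}\|z\|^2\lesssim\langle z,(A_l-W_l)z\rangle\lesssim k\|z\| .$$
Therefore $\|z\|\lesssim k^{-1/3}$ and $\|z'\|\lesssim k^{1/3}$, so that $|z(p)|^2\le\|z\|\|z'\|\lesssim1$. ∎

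*Proof of Theorem 2.4(i).* In Example 3, start from $w_{j_0}$ and concatenate the transitions
$$w_{j_0}\to d_{j_0}\to w_{j_0+1}\to d_{j_0+1}\to\cdots$$
given by Lemmas 5.1 and 5.3. In Example 1, use (5.2) along the sequence $k_0=1$, $k_{j+1}=5k_j+1$, starting at the index $j_0$ and alternating the sectors. In both cases $u$ is the primitive of the concatenated voltages with $u(0)=0$.

The stage at frequency $k_j$ lasts a time $\asymp k_j^{2\beta}/r$. It produces an error $O(k_j^{-1/3}/r)$ and changes $u$ by $O(k_j^{-2})$. By unitarity the errors add. Since $k_j$ grows geometrically, we can choose $j_0$ so large that $|u|\le\varepsilon$ and the total error is below $\varepsilon/2$.

At any time $t$ of stage $j$ we have $rt\lesssim k_j^{2\beta}$. At that time $\Phi(t)$ is within $\varepsilon/2$ of a unit vector in the span of the two states being exchanged. The component of that vector in the spectral subspace $\{K<k_j^2/2\}$ is $O(k_j^{-2})$ by (5.4), and is zero in Example 1. For $j_0$ large, therefore,
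$$\|\mathbf 1_{[k_j^2/2,\infty)}(K)\Phi(t)\|\ge1-\varepsilon,\qquad k_j^2/2\ge c(rt)^{1/\beta}.$$
Conjugating by $e^{iu(t)\Theta}$ proves (i).

Parts (i) and (ii) are incompatible with the inequality of Theorem 2.3 for any exponent larger than $\beta$. ∎

## 6. Conclusions and an application to approximate controllability

Theorem 2.3 bounds from below the time in any approximate controllability statement with a rate constraint.

**Corollary 6.1.** *On a smooth Thick Quantum Graph, suppose that a control of rate $r$ with $u(T)=u_1$ steers a normalised state of energy $\mathcal E_0$ to within $\varepsilon$ of $\Psi_T$ in time $T$. If $\|\mathbf 1_{[\Lambda,\infty)}(\Delta_{u_1})\Psi_T\|\ge2\varepsilon$ for some $\Lambda>0$, then*
$$T\ge\frac{(\varepsilon^2\Lambda)^\beta-\mathcal E_0^\beta}{Cr}-1 .$$

*Proof.* The final state has a component of norm at least $\varepsilon$ above $\Lambda$, so $\mathcal E(T)\ge\varepsilon^2\Lambda$. Apply Theorem 2.3. ∎

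**Remark 6.2.** The induction controls constructed in [BLP21] are sawtooth functions. There $u'$ is taken almost everywhere in (2.1), and $\Phi$ is kept continuous at the jumps. With our choice of $\Theta$, constant on the collars, the speed limit covers these controls too, provided that the jumps have total size $O(r)$ on unit intervals. Indeed, the equation on the collars is unchanged. A jump of size $h$ alters the energy by $O(h\sqrt{\mathcal E^*})$, and $\sqrt{\mathcal E^*}\le(\mathcal E^*)^{1-\beta}$.

Three restrictions should be kept in mind. Junctions that meet the external boundary in corners are not covered. Our examples have symmetries and are not globally controllable: they show that the speed limit is attained by particular states, and give no upper bound for arbitrary targets. Finally, in dimension two we prove optimality of the exponent through a single transition. Whether a solution on a two-dimensional graph can sustain the growth $t^3$ for all time remains open.
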